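\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{The Critical Window for Rescaling a Random Frame\\ to a Parseval Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frame of $n$ independent uniform unit vectors in $\R^d$ is nearly tight once $n$ is large compared with $d$. We determine when it can be made exactly Parseval by changing only the lengths of its vectors. If $d\to\infty$ and $n=d^2+td+o(d)$, the probability of this event converges to
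\[
\Phi\Big(t-1-\frac{4}{3\pi}\Big),
\]
where $\Phi$ is the standard normal distribution function. Wendel's formula predicts the same law without the term $4/(3\pi)$, so Gaussian universality fails inside the critical window. The proof combines an exact geometric formula with measure concentration and a contour shift in matrix space. For each fixed $\varepsilon\in(0,1)$, we also find, to leading order in $d$, the number of vectors needed when the rescaled Parseval frame must remain $\varepsilon$-nearly equal-norm.
\end{abstract}

\section{Introduction}

A finite frame is a spanning sequence $(x_i)_{i=1}^n$ in $\R^d$, used to encode a signal by its inner products with the $x_i$. Decoding is simplest for \emph{Parseval frames}, which satisfy $\sum_i x_ix_i^{\mathsf T}=I_d$. One often asks in addition that the vectors have equal norms, so that no measurement matters more than another \cite{CK}.

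Random frames satisfy these conditions approximately. Independent uniform vectors on a sphere of the appropriate radius are nearly Parseval when they are numerous enough \cite{GVT,KLR}. Ballas, Karabatman, and Needham \cite{BKN} proved a dual statement for random Parseval frames. They also studied the Paulsen problem for random frames, which concerns the distance one must travel to turn approximate conditions into exact ones. Their guiding question is how typical the structures preferred in applications are among random frames.

The corrections allowed in the Paulsen problem rotate the frame vectors, and so change the measurements themselves. A correction of the lengths alone can be applied after the measurements have been taken. Following \cite{KOPT}, a frame is \emph{scalable} if $(c_ix_i)_{i=1}^n$ is Parseval for some scalars $c_i\ge0$. This leads to an exact version of the question in \cite{BKN}: how many vectors must a random equal-norm frame have in order to be scalable, and how unequal must its norms become?

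\subsection{Contributions and Outline}

All results concern real frames in the limit $d\to\infty$.

\smallskip
\noindent\textbf{The Critical Window.} Theorem~\ref{thm:main} shows that the transition to scalability occurs at
\[
n=d^2+\Big(1+\frac4{3\pi}\Big)d,
\]
in a window of width $d$ with a Gaussian profile. In Section~\ref{sec:window} we reduce this to the study of one random matrix $\Theta$, which certifies that the frame is not scalable just before it becomes so. Conditionally on $\Theta$, the number of vectors required has an exact shifted negative binomial distribution.

\smallskip
\noindent\textbf{Concentration of the Last Separating Hyperplane.} In Section~\ref{sec:theta} we prove that the spectrum of $\Theta$ has a small, asymptotically deterministic skew. This skew produces the constant $4/(3\pi)$. The main step is an upper bound on the density of $\Theta$, on a sphere of dimension about $d^2/2$, with an error of only $o(d)$ in the exponent.

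\smallskip
\noindent\textbf{Application to Nearly Equal-Norm Frames.} For fixed $\varepsilon\in(0,1)$, Theorem~\ref{thm:eps} gives a sharp threshold $n\sim\alpha_\varepsilon d^2$ for the existence of a rescaling that is exactly Parseval and $\varepsilon$-nearly equal-norm. The constant is explicit, and $\alpha_\varepsilon\sim\pi/(4\varepsilon^2)$ as $\varepsilon\to0$.

\subsection{Related Work}

Chen, Kutyniok, Okoudjou, Philipp, and Wang \cite{CKOPW} studied the probability that a random unit norm frame is scalable. They showed that it vanishes for $n<d(d+1)/2$ and tends to one as $n\to\infty$ with $d$ fixed. Sharper information follows from results on random convex hulls, since scalability says that certain traceless matrices have the origin in their convex hull. Wendel \cite{Wendel} computed the probability of such an event for centrally symmetric distributions, and Wagner and Welzl \cite{WW} proved that his formula is an upper bound without symmetry. Hence at least $d^2-O(d)$ vectors are needed. The bounds of Hayakawa, Lyons, and Oberhauser \cite{HLO1,HLO2} show that $O(d^2)$ vectors suffice. To our knowledge, even the leading constant had not been determined. The difficulty is that the matrices in question are far from symmetric: some halfspaces through the origin have probability about $0.32$.

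The Paulsen problem, where directions may move, is treated in \cite{HM,MNS,BKN}. Its bounds do not address scalability.

Our exact formula counts optimal bases of a random linear program, an idea used in \cite{WW,GW,CG}. The Gaussian comparison in Section~\ref{sec:comparison} follows the approach to universality of Montanari and Saeed \cite{MS} and of Bandeira and Maillard \cite{BM}, the latter for the different problem of ellipsoid fitting. We claim no novelty for that method. It locates thresholds up to $o(d^2)$, and it cannot give Theorem~\ref{thm:main}, because the Gaussian model has a different limit law. The statistic responsible for the difference, the trace of a cube, is also the one that separates Wishart from Gaussian matrices in \cite{BDER}.

\section{Scalability of Random Frames}\label{sec:window}

In this section we state the main theorem and derive the exact formula on which it rests.

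\subsection{Frame Theoretic Concepts and Notation}

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\R^d$ and let $x_i=g_i/\|g_i\|$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_\op$ the operator norm. Let $\Sy$ be the space of real symmetric traceless $d\times d$ matrices, with inner product $\tr AB$, and put
\[
D=\dim\Sy=\frac{d(d+1)}2-1,\qquad k=D-1,\qquad b=\frac{2}{3\sqrt\pi}.
\]
We write $P_V$ for orthogonal projection onto $V$ and $Z$ for a standard normal variable. The letters $C,c$ denote positive constants independent of $d$, and $d$ is always large. ``With high probability'' means with probability tending to one as $d\to\infty$.

For symmetric $A$ define
\[
X_i=\frac1{\sqrt2}\Big(g_ig_i^{\mathsf T}-\frac{\|g_i\|^2}{d}I_d\Big)\in\Sy,
\qquad
Y_i(A)=\frac{g_i^{\mathsf T}Ag_i-\tr A}{\sqrt2},
\]
so that $Y_i(A)=\langle A,X_i\rangle$ for $A\in\Sy$. We drop the index for a generic copy. The variable $Y(A)$ has mean zero, variance $\|A\|^2$, and fourth moment at most $15\|A\|^4$. By H\"older's inequality, for symmetric $A$ and unit $\theta\in\Sy$,
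\begin{equation}\label{eq:depth}
\E\, Y(A)_+\ge\frac{\|A\|}{\sqrt{60}},\qquad q(\theta):=\PP\big(\langle\theta,X\rangle>0\big)\ge\frac1{60}.
\end{equation}

The frame $(x_i)_{i=1}^n$ is scalable if and only if $0\in\conv(X_1,\dots,X_n)$. Every hyperplane of $\Sy$ has probability zero, so almost surely any $D$ of the $X_i$ are linearly independent. In particular, the origin is interior to the convex hull whenever it belongs to it. Let $\tau$ be the least $n$ for which $(x_i)_{i=1}^n$ is scalable. It is finite almost surely, since by \eqref{eq:depth} the origin is interior to the convex hull of the support of $X$.

\subsection{The Critical Window}

\begin{theorem}[Critical Window for Scalability]\label{thm:main}
Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\R^d$. As $d\to\infty$,
\[
\sup_{n\ge1}\left|\,\PP\big((x_i)_{i=1}^n\text{ is scalable}\big)-\Phi\Big(\frac{n-d^2}{d}-1-\frac4{3\pi}\Big)\right|\longrightarrow0 .
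\]
Equivalently, $(\tau-d^2)/d$ converges in distribution to $\mathcal N\big(1+\frac4{3\pi},1\big)$.
\end{theorem}

\begin{corollary}
For all sufficiently large $d$, the frame is scalable with probability at least $95\%$ if $n\ge d^2+3.1d$, and at least $99\%$ if $n\ge d^2+3.8d$.
\end{corollary}

\begin{remark}
By John's theorem, a unit norm frame is scalable exactly when the unit ball is the ellipsoid of least volume containing $\pm x_1,\dots,\pm x_n$; see \cite{CKOPW}. Thus Theorem~\ref{thm:main} also gives the limit law for that event.
\end{remark}

\subsection{An Exact Formula}

Let $\Omega$ be the event $0\in\conv(X_1,\dots,X_{D+1})$. Let $\vartheta\in\Sy$ be the unit normal to $X_2,\dots,X_D$ with $\langle\vartheta,X_{D+1}\rangle>0$.

\begin{proposition}\label{prop:mixture}
There is a random unit matrix $\Theta\in\Sy$ with the following properties.
\begin{enumerate}
\item $\langle\Theta,X_i\rangle\le0$ for all $i<\tau$.
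\item Given $\Theta$, the variable $\tau-1$ is distributed as the number of independent trials needed for $D$ successes, each trial succeeding with probability $q(\Theta)$.
\item For every Borel $f\ge0$, we have $\E f(\Theta)=\E\big[\one_\Omega\, f(\vartheta)\,q(\vartheta)^{-D}\big]$.
\end{enumerate}
Moreover, for each fixed $\alpha<1$, $\tau>\alpha d^2$ with high probability.
\end{proposition}

\begin{proof}
For $S\subset\{2,\dots,n-1\}$ of size $D-1$, let $\theta_S$ be the unit normal to $X_S=(X_j)_{j\in S}$ with $\langle\theta_S,X_n\rangle>0$. Call $S$ a \emph{certificate} if $0\in\conv(X_1,X_S,X_n)$ and $\langle\theta_S,X_j\rangle<0$ for all other $j\in\{2,\dots,n-1\}$.

If $S$ is a certificate, then also $\langle\theta_S,X_1\rangle<0$. So $X_1,\dots,X_{n-1}$ lie in a closed halfspace, and $\tau=n$. Conversely, suppose $\tau=n$ and consider the linear program
\[
\text{minimize }\lambda_n\quad\text{subject to}\quad \sum_{j=2}^n\lambda_jX_j=-X_1,\quad\lambda\ge0 .
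\]
It is feasible and its value is positive. Its optimal bases are therefore the sets $S\cup\{n\}$ with $S$ a certificate: the two defining conditions are primal and dual feasibility. General position makes the program primal and dual nondegenerate, so the certificate is unique. Set $\Theta=\theta_S$. By exchangeability,
\[
\E\big[f(\Theta);\tau=n\big]=\binom{n-2}{D-1}\E\big[\one_\Omega\, f(\vartheta)(1-q(\vartheta))^{n-D-1}\big].
\]
Summing the negative binomial series gives (3), and (2) follows.

Exchanging $X_1$ and $X_{D+1}$ preserves $\Omega$ and, on $\Omega$, reverses $\vartheta$. Hence
\[
\E\Big(\frac{q(\Theta)}{1-q(\Theta)}\Big)^D=\E\big[\one_\Omega\, q(-\vartheta)^{-D}\big]=1 .
\]
By Markov's inequality, $q(\Theta)\le\frac12+o(1)$ with high probability. The last claim now follows from (2).
\end{proof}

\begin{remark}
For a centrally symmetric distribution in general position, $q\equiv\frac12$ and the proposition is Wendel's formula. In particular, replacing the $X_i$ by Gaussian matrices of the same covariance gives Theorem~\ref{thm:main} without the term $4/(3\pi)$.
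\end{remark}

\section{Concentration of the Last Separating Hyperplane}\label{sec:theta}

By Proposition~\ref{prop:mixture}, it remains to determine $q(\Theta)$ up to $o(1/d)$.

\begin{theorem}[Concentration of $\Theta$]\label{thm:theta}
As $d\to\infty$, in probability,
\[
d\,\tr\Theta^3\to\frac2{\sqrt\pi}\qquad\text{and}\qquad d\,\big(1-2q(\Theta)\big)\to\frac4{3\pi}.
\]
\end{theorem}

We first show that $\Theta$ has no large eigenvalue. We then bound its density, on matrices without large eigenvalues, by an oscillatory integral. Taking absolute values in that integral loses a factor $e^{O(d)}$, and a contour shift reduces the loss to $e^{o(d)}$.

\subsection{Gaussian Comparison}\label{sec:comparison}

In this subsection $n/d^2\to\alpha\in(0,\infty)$, and constants may depend on $\alpha$. Let $\Xi_i$ be independent standard Gaussian vectors in the Euclidean space of symmetric matrices, independent of the $g_i$. We use two known results.

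\begin{theorem}[\cite{BMMP}]\label{thm:kernel}
With high probability, the $n\times n$ matrix with entries $\langle x_i,x_j\rangle^2-1/d$ has operator norm at most $C$.
\end{theorem}

The Gram matrix of the $X_i$ has entries $\frac12\|g_i\|^2\|g_j\|^2(\langle x_i,x_j\rangle^2-1/d)$. Treating the direction $I_d$ by the law of large numbers, we conclude that with high probability
\begin{equation}\label{eq:L2}
\sum_{i=1}^nY_i(A)^2\le Cn\|A\|^2\quad\text{for all symmetric }A.
\end{equation}
For $\langle A,\Xi_i\rangle$ the same bound is standard, and the best constant has bounded mean.

\begin{theorem}[\cite{Gordon,TOH}]\label{thm:gordon}
Let $\mathcal U\subset\R^p$ and $\mathcal W\subset\R^n$ be compact and $\psi:\mathcal W\to\R$ continuous. Let $\Xi\in\R^{n\times p}$, $h\in\R^p$, $\mathbf Z\in\R^n$ have independent standard normal entries, and set
\begin{align*}
L&=\min_{A\in\mathcal U}\max_{w\in\mathcal W}\big(\langle w,\Xi A\rangle+\psi(w)\big),\\
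L'&=\min_{A\in\mathcal U}\max_{w\in\mathcal W}\big(\|A\|\langle w,\mathbf Z\rangle+\|w\|\langle h,A\rangle+\psi(w)\big).
\end{align*}
Then $\E L\ge\E L'-\max\|A\|\|w\|$. If both sets are convex and $\psi$ is concave, then $\PP(L>t)\le2\PP(L'\ge t)$ for all $t$.
\end{theorem}

\begin{lemma}\label{lem:lindeberg}
Fix a bounded Lipschitz function $\ell$ and $K,\gamma>0$. There are $a,c>0$ with the following property. Let $B$ be symmetric, and let $\mathcal A$ be a nonempty set of at most $e^{Kn}$ symmetric matrices with $\|A\|\le1$, $\|A\|_\op\le a$, and $BA=0$. Then, with probability at least $1-2e^{-cn}$,
\[
\Big|\min_{A\in\mathcal A}\sum_i\ell\big(Y_i(B+A)\big)-\E\min_{A\in\mathcal A}\sum_i\ell\big(Y_i(B)+\langle A,\Xi_i\rangle\big)\Big|\le\gamma n .
\]
\end{lemma}

\begin{proof}
By the bounded differences inequality it suffices to compare expectations. Replace each minimum by $-\beta^{-1}\log\sum_Ae^{-\beta(\cdot)}$ with $\beta=8K/\gamma$, at a cost of at most $\gamma n/8$. Exchange $Y_i(A)$ for $\langle A,\Xi_i\rangle$ one index at a time. Since $BA=0$, the variable $y=Y_i(B)$ is independent of $(Y_i(A))_A$. Conditioning on $y$ and on the other indices, we must compare
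\[
\E\log\int e^{-\beta\ell(y+Y(A))}\,d\nu(A)
\]
with its Gaussian counterpart, for a fixed probability measure $\nu$ on $\mathcal A$.

The integral lies in a fixed compact subinterval of $(0,\infty)$, on which we approximate $\log$ by a polynomial. This reduces the comparison to uniformly bounded and Lipschitz functions of $(Y(A_1),\dots,Y(A_m))$, with $m$ fixed. Diagonalizing a symmetric $T$ gives
\[
\log\E e^{iY(T)}=-\tfrac12\|T\|^2+O(\|T\|_\op\|T\|^2).
\]
The covariances range over a compact set, so L\'evy's continuity theorem shows that the error per index tends to zero uniformly as $a\to0$.
\end{proof}

Given a compact interval $\mathcal I$ and $\mu\in\R$, put
\begin{align*}
\ell(y)&=\max_{w\in\mathcal I}\big(wy+\mu(w-1)\big),\\
F(B,\sigma)&=\sup_w\Big\{\E\big[w\,(\sigma Z+Y(B))+\mu(w-1)\big]-\sigma\sqrt{\E w^2/(2\alpha)}\Big\}.
\end{align*}
Here $Z$ is independent of the Gaussian vector $g$ defining $Y$, and the supremum is over $\mathcal I$-valued functions of $(Z,g)$. Let $\theta^{(r)}$ be the spectral part of $\theta$ belonging to its $r$ eigenvalues of largest modulus.

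\begin{proposition}\label{prop:first}
Fix $\mathcal I$, $\mu$, and $\gamma>0$. There is $r\ge1$ such that, with high probability, every unit $\theta\in\Sy$ satisfies
\[
\frac1n\sum_i\ell(\langle\theta,X_i\rangle)\ge F\big(\theta^{(r)},\|\theta-\theta^{(r)}\|\big)-\gamma .
\]
\end{proposition}

\begin{proof}
Clipping the argument of $\ell$ to $[-L,L]$ changes $\ell(y)$ by at most $Cy^2/L$. By \eqref{eq:L2} and its Gaussian version, we may pass between $\ell$ and this bounded function at a cost $Cn/L$. Likewise, moving $\theta$ by $\eta$ costs $C\eta n$, and $F$ is Lipschitz. Fix $L$ large and $\eta$ small.

The $r$-dimensional subspaces of $\R^d$ have a net of size $e^{O_{r,\eta}(d)}$, onto which any such subspace can be moved by a rotation within $\eta$ of $I_d$ in operator norm. Hence every $\theta$ is within $C\eta$ of a matrix $B+A$ of the following form. The pair $(B,\sigma)$ comes from a list of size $e^{O_{r,\eta}(d)}$ and approximates $(\theta^{(r)},\|\theta-\theta^{(r)}\|)$. The matrix $A$ belongs to an $\eta$-net, of size at most $(3/\eta)^{d^2}$, in
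\[
\{A:\ BA=0,\ \|A\|=\sigma,\ \|A\|_\op\le r^{-1/2}\}.
\]
For $r$ large, Lemma~\ref{lem:lindeberg} applies to the whole list by a union bound.

Finally, apply Theorem~\ref{thm:gordon} on the sphere $\|A\|=\sigma$, conditionally on the $g_i$. The expected Gaussian minimum is at least
\[
\E\max_{w\in\mathcal I^n}\Big[\sum_i\big(w_i(\sigma Z_i+Y_i(B))+\mu(w_i-1)\big)-\sigma\|w\|\|h\|\Big]-O(\sqrt n).
\]
Taking the $w_i$ to be copies of one function of $(Z_i,g_i)$, and using $\E\|h\|^2=D+1$, bounds this below by $nF(B,\sigma)-o(n)$.
\end{proof}

\begin{corollary}\label{cor:nospike}
$\|\Theta\|_\op\to0$ in probability.
\end{corollary}

\begin{proof}
Fix $a>0$. Take $\mathcal I=[0,1]$ and $\mu=0$, so that $\ell(y)=y_+$. Let $a\le\|B\|\le1$, $\sigma\le1$, and $y=\sigma Z+Y(B)$. The convex function $x\mapsto\E(\sigma Z+x)_+^2$ has second derivative at least $1$ for $x>0$. Since $Y(B)$ is centered, \eqref{eq:depth} gives
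\[
\E y_+^2\ge\tfrac12\sigma^2+\tfrac12\E\,Y(B)_+^2\ge\tfrac12\sigma^2+\tfrac1{120}a^2 .
\]
Choose $L=L(a)$ so that $v^2:=\E\min(y_+,L)^2\ge\sigma^2/2+a^2/200$. The choice $w=\min(y_+,L)/L$ yields $F(B,\sigma)\ge v(v-\sigma/\sqrt{2\alpha})/L$. For some $\alpha=\alpha(a)<1$ this is bounded below by a positive constant.

By Proposition~\ref{prop:first}, with high probability no unit $\theta$ with $\|\theta\|_\op\ge a$ has $\langle\theta,X_i\rangle\le0$ for all $i\le\alpha d^2$. Now apply Proposition~\ref{prop:mixture}.
\end{proof}

\subsection{Geometric Ingredients}

Put $\omega=\log d$, and let $\tO$ denote a bound up to a fixed power of $\omega$. For a subspace $V\subset\Sy$ of codimension at most two, let $\mathcal K(V)$ be the set of unit $G\in V$ with
\begin{equation}\label{eq:core}
\|G\|_\op\le3d^{-1/2},\qquad|\tr G^3|\le d^{-1},\qquad|\tr G^4-2/d|\le d^{-5/4}.
\end{equation}
A unit $\theta\in\Sy$ is \emph{typical} if it is within distance $\omega/\sqrt d$ of $\mathcal K(\Sy)$. For typical $\theta$, let $\mathcal K_\theta(V)$ consist of those $G\in\mathcal K(V)$ for which also
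\begin{equation}\label{eq:mixed}
\begin{gathered}
|\tr\theta^2G|,\ |\tr\theta G^2|\le d^{-1},\\
|\tr\theta^2G^2-1/d|,\ |\tr\theta^3G|,\ |\tr\theta G^3|,\ |\tr\theta G\theta G|\le d^{-5/4}.
\end{gathered}
\end{equation}
These conditions are stable. After a perturbation of Frobenius norm $O(\omega/\sqrt d)$, H\"older's inequality shows that the operator norm is $O(\omega/\sqrt d)$, the cubic traces are $O(\omega/d)$, and the quartic traces keep their values up to $O(d^{-5/4})$.

\begin{lemma}\label{lem:typical}
Let $\Gamma$ be Gaussian in $V$ with covariance $I/\dim V$, and let $G=\Gamma/\|\Gamma\|$.
\begin{enumerate}
\item For $\mathcal K=\mathcal K(V)$ or $\mathcal K_\theta(V)$, both $\Gamma$ and $G$ are within $\omega/\sqrt d$ of $\mathcal K$, except with probability $e^{-cd\omega^2}$.
\item For every $L>0$ there are $a,C>0$ such that
\[
\E\big[\exp\big(LD(|\tr G^3|+\tr G^4)\big);\ \|G\|_\op\le a\big]\le e^{Cd}.
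\]
\end{enumerate}
\end{lemma}

\begin{proof}
A GOE matrix with $\E\|\Gamma_0\|^2=1$ has operator norm $(2+o(1))/\sqrt d$ with high probability. By Wick's formula, the traces in \eqref{eq:core} and \eqref{eq:mixed}, evaluated at $\Gamma_0$, have the indicated means up to $O(d^{-2})$. The Gaussian Poincar\'e inequality bounds their standard deviations by $\tO(d^{-3/2})$. Projecting $\Gamma_0$ to $V$ and normalizing moves it by $O(1/d)$ in probability. Thus $G\in\mathcal K$ with high probability, uniformly in $V$ and $\theta$. Gaussian and spherical concentration \cite{Ledoux} give (1).

For (2), let $t$ be the distance from $G$ to $\mathcal K(V)$, so that $\PP(t>r)\le2e^{-cDr^2}$. If $\|G\|_\op\le a$, the difference between $G$ and its nearest point has operator norm at most $2a$. Expanding gives
\[
|\tr G^3|+\tr G^4\le C(1/d+t/\sqrt d+at^2),
\]
and (2) follows by integration when $a$ is small.
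\end{proof}

The characteristic function of $X$ is $\varphi(T)=\det(I_d-i\sqrt2\,T)^{-1/2}$, for $T\in\Sy$. Thus $|\varphi|=e^{-\Lambda}$, where
\[
\Lambda(T)=\tr h(T),\qquad h(t)=\tfrac14\log(1+2t^2).
\]
We will use
\begin{gather}
\tfrac12\|T\|^2-\tfrac12\tr T^4\le\Lambda(T)\le\tfrac12\|T\|^2,\qquad \|T\|\le e^{2\Lambda(T)},\label{eq:Lam1}\\
\Lambda(T)\ge\frac{\log(1+2a^2\|T\|^2)}{4a^2}\quad\text{if }\|T\|_\op\le a\|T\|,\label{eq:Lam2}\\
\Lambda(S+T)\le2\Lambda(S)+2\Lambda(T).\label{eq:Lam3}
\end{gather}
The first two lines are scalar inequalities applied to eigenvalues. The third follows from $(S+T)^2\preceq2S^2+2T^2$ and the subadditivity of $P\mapsto\log\det(I_d+P)$ on positive semidefinite matrices.

For unit $\theta$, the argument of $\varphi(s\theta)$ is $-\frac{\sqrt2}3s^3\tr\theta^3+O(|s|^5\tr|\theta|^5)$. Insert this into the inversion formula $2q(\theta)=1+\frac2\pi\int_0^\infty\operatorname{Im}\varphi(s\theta)\,ds/s$. By \eqref{eq:Lam1} and \eqref{eq:Lam2}, for $\|\theta\|_\op\le\frac1{10}$,
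\begin{equation}\label{eq:q}
2q(\theta)=1-b\tr\theta^3+O\big(\|\theta\|_\op\tr\theta^4+|\tr\theta^3|^3\big).
\end{equation}

For orthonormal $\theta,G\in\Sy$ and $u\ge0$, define
\[
\Psi_u=\frac1\pi\int_0^\infty\!\!\int_\R e^{-u\lambda}\,|\varphi(s\theta+\lambda G)|\,ds\,d\lambda .
\]
Then $\Psi_0\ge1$. By \eqref{eq:Lam1}, $e^{-\Lambda(T)}\le e^{-\|T\|^2/2}+\frac12e^{-\Lambda(T)}\tr T^4$. Hence, when $\|\theta\|_\op,\|G\|_\op\le\frac1{10}$, \eqref{eq:Lam2} gives
\begin{equation}\label{eq:Psi}
\Psi_u\le1-c\min(u,1)+C(\tr\theta^4+\tr G^4).
\end{equation}
Directions $G$ with a large eigenvalue need a volume estimate.

\begin{lemma}\label{lem:spike}
For each $a\in(0,1)$ there are $a',c>0$ with the following property. Let $\theta\in\Sy$ be a unit matrix with $\|\theta\|_\op\le a'$, let $W\subset\theta^\perp$ have dimension $k-1$, and let $G$ be uniform on the unit sphere of $W$. Then $\Psi_u\le2/u$ and
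\[
\E\big[\Psi_0^k;\ \|G\|_\op>a\big]\le e^{-cD}.
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,\frac12)$ and let $\bar\Lambda(T)=\min_s\Lambda(T+s\theta)$. We first show that, for $a'$ small in terms of $\eta$,
\begin{equation}\label{eq:line}
\int_\R e^{-\Lambda(T+s\theta)}ds\le(1+\eta)\sqrt{2\pi}\,e^{-(1-\eta)\bar\Lambda(T)}.
\end{equation}
This implies $\Psi_u\le2/u$.

Translate so that $f(s)=\Lambda(T+s\theta)$ has its minimum $v$ at $s=0$. In an eigenbasis of $T+s\theta$, with eigenvalues $t_i$,
\[
f''(s)=\sum_{i,j}\theta_{ij}^2\frac{1-2t_it_j}{(1+2t_i^2)(1+2t_j^2)}
\ge\sum_{i,j}\theta_{ij}^2\big(1-Ch(t_i)-Ch(t_j)\big)\ge1-2Ca'^2f(s).
\]
Since $f(s)\le2v+s^2$, we get $f(s)\ge v+(1-Ca')s^2/2$ whenever $v,s^2\le1/a'$. Also, \eqref{eq:Lam3} gives $\Lambda(s\theta)\le4f(s)$, so that always
\[
f(s)\ge(1-\eta/2)v+\eta\Lambda(s\theta)/8 .
\]
By \eqref{eq:Lam2}, the functions $e^{-\eta\Lambda(s\theta)/8}$ have a common integrable majorant for small $a'$. The last inequality therefore handles both $v>1/a'$ and the tails $s^2>1/a'$. This proves \eqref{eq:line}.

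Let $L_v=\sup\{\lambda\ge0:\bar\Lambda(\lambda G)\le v\}$. By \eqref{eq:line},
\begin{equation}\label{eq:layer}
\Psi_0\le(1+\eta)\sqrt{2/\pi}\int_0^\infty e^{-(1-\eta)v}L_v\,dv .
\end{equation}
The set $K_v=\{\Lambda\le v\}$ is star-shaped, so $L_v$ is the radial function of a subset of $P_WK_v$. Moreover $L_v\le e^{2v}$. If $K_v$ is covered by $N$ balls of radius $\rho$, polar integration gives $\E L_v^k\le e^{2v}N\rho^{k-1}$.

The symmetric matrices of rank at most $r$ with $\Lambda\le v$ can be covered by $d^{Cdr}e^{Cdv}$ balls of radius $1/d$. To see this, round each eigenvalue $t_j$ to precision $c/d^2$ and its eigenvector to precision $c/(d^2(1+|t_j|))$, and use $\prod_j(1+|t_j|)\le2^re^{2v}$.

For $v>\omega^2$, taking $r=d$ gives $\|L_v\|_{L^k}\le d^Ce^{Cv/d}$. This range contributes $o(1)$ to the $L^k$ norm of the right side of \eqref{eq:layer}. For $v\le\omega^2$, split off the eigenvalues of modulus greater than $1/\omega$. There are $O(\omega^4)$ of them, and the remainder has squared norm at most $(2+o(1))v$. Thus $N=e^{o(D)}$ balls suffice, and uniformly in this range
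\[
\|L_v\|_{L^k}\le(1+o(1))\sqrt{2v}+o(1).
\]

Now let $1\le v\le2$ and $\|G\|_\op>a$. If $\lambda\ge1$ and $\lambda G+s\theta\in K_v$, then $|s|\le e^4$. For small $a'$ this matrix therefore has an eigenvalue of modulus at least $a/2$, and its remainder has squared norm at most $(2+o(1))(v-h(a/2))$. One unit ball covers the points with $\lambda<1$. Hence
\[
\big\|L_v\one_{\|G\|_\op>a}\big\|_{L^k}\le\sqrt{2v-2h(a/2)}+o(1).
\]
Since $\sqrt{2/\pi}\int_0^\infty e^{-v}\sqrt{2v}\,dv=1$, Minkowski's inequality in \eqref{eq:layer} bounds $\|\Psi_0\one_{\|G\|_\op>a}\|_{L^k}$ by $1-c(a)+O(\eta)+o(1)$. Choose $\eta$ small, and then $a'$.
\end{proof}

Combine \eqref{eq:Psi}, Lemma~\ref{lem:typical}(2), Lemma~\ref{lem:spike}, and the Cauchy--Schwarz inequality. We obtain an absolute constant $a_0\in(0,\frac1{10})$ such that, for $\|\theta\|_\op\le a_0$, every $W$ as above, and every event $\mathcal E$,
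\begin{equation}\label{eq:coarse}
\Psi_u\le2/u,\qquad
\E[\Psi_0^k;\mathcal E]\le e^{-cD}+e^{Cd+CD\tr\theta^4}\,\PP(\mathcal E)^{1/2}.
\end{equation}

\subsection{Analytic Ingredients}

Call $W$ \emph{admissible} for $\theta$ if $W=\{\theta,z\}^\perp\subset\Sy$, where $z\in\Sy$ is a unit matrix orthogonal to $\theta$ with nuclear norm at most $4$. Write $\hat y=(1,P_Wy)\in\R\oplus W\cong\R^k$. Put $R_T=(I_d-i\sqrt2\,T)^{-1}$ and $U_T(A)=R_TAR_T$. Differentiating $\varphi$ twice gives $\E[\hat X\hat X^{\mathsf T}e^{i\langle T,X\rangle}]=\varphi(T)N_T$, where
\begin{equation}\label{eq:N}
N_T=(0\oplus P_WU_T|_W)+m_Tm_T^{\mathsf T},\qquad m_T=\big(1,P_WR_T/\sqrt2\big).
\end{equation}
With $G$ uniform on the unit sphere of $W$, define
\[
M_u(G)=\frac1\pi\int_0^\infty\!\!\int_\R e^{-u\lambda}\varphi(s\theta+\lambda G)N_{s\theta+\lambda G}\,ds\,d\lambda,
\qquad
J(\theta,W)=\int_0^\infty\E\det M_u(G)\,du .
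\]
For real $T$ we have $\|R_T\|_\op\le1$, so $N_T$ has nuclear norm at most $k+d/2$. Apply the arithmetic--geometric mean inequality to singular values, and use $\Psi_u\le\min(\Psi_0,2/u)$. For $\|\theta\|_\op\le a_0$ this gives
\begin{equation}\label{eq:det}
|\det M_u|\le e^{d/2}\Psi_u^k,\qquad\int_0^\infty|\det M_u|\,du\le Ce^{d/2}\Psi_0^k .
\end{equation}
In particular, $J$ is well defined by \eqref{eq:coarse}. Below, $d\theta$ is the uniform probability measure on the unit sphere of $\Sy$.

\begin{proposition}\label{prop:fourier}
Let $f\ge0$ be a bounded Borel function vanishing outside $\{\|\theta\|_\op<a_0\}$. Let $J^*$ be a Borel function with $|J(\theta,W)|\le J^*(\theta)$ whenever $f(\theta)>0$ and $W$ is admissible. Then
\[
\E f(\Theta)\le e^{-d^2}\sup f+d^C\int f(\theta)\,(2q(\theta))^{-D}J^*(\theta)\,d\theta .
\]
\end{proposition}

\begin{proof}
We start from Proposition~\ref{prop:mixture}(3). The event $\max_{i\le D}\|X_i\|\ge d^3$ has probability at most $e^{-cd^3}$, so by \eqref{eq:depth} it contributes at most the first term. On its complement we prove an inequality between measures, for which it suffices to consider continuous $f$.

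Condition on $X_1$ and $X_{D+1}$. Add independent Gaussian noise of covariance $\eta^2I$ in $\Sy$ to $X_2,\dots,X_D$. The resulting vectors $y_1,\dots,y_k$ have a Schwartz density $\rho$. The linear Blaschke--Petkantschin formula \cite[Section~7.2]{SW} replaces Lebesgue integration over these vectors, summed over their two unit normals $\theta$, by
\[
|S^k|\int d\theta\int_{(\theta^\perp)^k}(\cdots)\,|\det(y_1,\dots,y_k)|\,dy .
\]
Here $|S^k|$ is the surface area of the unit sphere in $\R^{k+1}$.

The event $\Omega$ with normal $\theta$ requires $\langle\theta,X_1\rangle<0<\langle\theta,X_{D+1}\rangle$. Let $z$ be the unit vector toward the point at which $[X_1,X_{D+1}]$ meets $\theta^\perp$. It is the traceless part of a positive semidefinite matrix of rank at most two, so $W=\{\theta,z\}^\perp$ is admissible. The remaining condition is that $-z$ lies in the positive cone of the $y_j$.

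This condition implies $0\in\conv(P_Wy_1,\dots,P_Wy_k)$. Let $\lambda_j$ be the barycentric coordinates of $0$ and put $\Delta=|\det(\hat y_1,\dots,\hat y_k)|$. Cofactor expansion gives
\[
|\det(y_1,\dots,y_k)|=\Delta\,\Big|\sum_j\lambda_j\langle y_j,z\rangle\Big|\le d^3\Delta .
\]
The inner integral is therefore at most $d^3p(0)$, where
\[
p(w)=\int_{(\theta^\perp)^k}\Delta\,\one\{w\in\conv(P_Wy_j)_j\}\prod_j\rho(y_j)\,dy,\qquad w\in W.
\]

The continuous function $p$ is the density of $\sum_j\lambda_jP_Wy_j$ under the measure $\Delta^2\prod_j\rho(y_j)\,dy\,d\lambda_1\cdots d\lambda_{k-1}$, with $\lambda$ in the standard simplex. Apply Fourier inversion in polar coordinates on $W$, and absorb the radius into $\lambda$. This gives
\[
p(0)=\frac{|S^{k-2}|}{(2\pi)^{k-1}}\,\E_G\int_{\R_+^k}\frac{d\lambda}{\sum_j\lambda_j}\int_{(\theta^\perp)^k}\Delta^2\prod_je^{i\lambda_j\langle G,y_j\rangle}\rho(y_j)\,dy .
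\]
Inversion is justified because the last integral is a Schwartz function of $\lambda$, uniformly in $G$.

Write $1/\sum_j\lambda_j=\int_0^\infty e^{-u\sum_j\lambda_j}du$ and expand both determinants in $\Delta^2$, as in Andr\'eief's identity. For fixed $u$, the integral over $\lambda$ and $y$ becomes
\[
k!\,\det\int_0^\infty e^{-u\lambda}\int_{\theta^\perp}\hat y\hat y^{\mathsf T}e^{i\lambda\langle G,y\rangle}\rho(y)\,dy\,d\lambda
=k!\,2^{-k}\det M_u^\eta(G).
\]
Here $M_u^\eta$ is $M_u$ for the smoothed law, and the equality is Fourier inversion in the direction $\theta$. Since $|S^k||S^{k-1}|=2(2\pi)^k/(k-1)!$, the constants combine to
\[
d^3\,\frac{|S^k||S^{k-2}|\,k!}{(2\pi)^{k-1}}\,2^{-k}\le d^C2^{-D}.
\]

Finally let $\eta\to0$. On the left we use general position and Fatou's lemma. On the right, smoothing multiplies $\varphi$ by $e^{-\eta^2\|T\|^2/2}$, a function whose first two derivatives are bounded uniformly for $\eta\le1$. Thus $|\det M_u^\eta|\le C(d)\Psi_u^k$, and \eqref{eq:coarse} justifies dominated convergence.
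\end{proof}

The next estimate is the main step.

\begin{proposition}\label{prop:sharp}
Uniformly over typical $\theta$ and admissible $W$,
\[
|J(\theta,W)|\le\exp\big(-\tfrac34b^2d+o(d)\big).
\]
\end{proposition}

\begin{proof}
Write $G=\Gamma/\|\Gamma\|$, with $\Gamma$ Gaussian in $W$ of covariance $I/(k-1)$. Let $\mathcal U\subset W$ be the open $3\omega/\sqrt d$-neighborhood of $\mathcal K_\theta(W)$. We write $\xi=(s,\lambda)$ and $T_0=s\theta+\lambda G$.

\smallskip
\noindent\emph{Step 1: truncation.} By \eqref{eq:coarse}, \eqref{eq:det}, and Lemma~\ref{lem:typical}(1), the event $\Gamma\notin\mathcal U$ contributes at most $e^{-cd\omega^2}$ to $J$. On $\mathcal U$, \eqref{eq:Psi} and $\Psi_u\le2/u$ show that the range $u\ge d^{-1/2}$ contributes at most $e^{-cd^{3/2}}$. Fix $u\le d^{-1/2}$.

On $\mathcal U$ we have $\tr T_0^4\le C\|\xi\|^4/d$. By the Paley--Zygmund inequality, at least $cd$ eigenvalues of $T_0$ have square at least $\|\xi\|^2/(2d)$. Hence
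\begin{equation}\label{eq:tail}
\Lambda(T_0)\ge cd\log(1+\|\xi\|^2/d).
\end{equation}
Let $M$ be $M_u$ with the integration restricted to $\|\xi\|\le d^{2/3}$. By \eqref{eq:tail}, $\|M-M_u\|\le e^{-cd\omega}$. The nuclear norm argument for \eqref{eq:det} bounds all minors of size $k-1$ by $e^{Cd}$ along the segment from $M$ to $M_u$. Thus $|\det M-\det M_u|\le e^{-cd\omega}$, and it remains to bound $\E[\det M;\Gamma\in\mathcal U]$.

\smallskip
\noindent\emph{Step 2: the contour.} Choose a smooth $\chi:W\to[0,1]$, compactly supported in $\mathcal U$, equal to one within $\omega/\sqrt d$ of $\mathcal K_\theta(W)$, and with $\|\nabla\chi\|\le\sqrt d$. Define
\[
H=H(\Gamma)=-b\,P_W(3\theta^2+2\Gamma^2).
\]
The component of $3\theta^2+2\Gamma^2$ along $\theta$ is a sum of cubic traces. Its component along $z$ is at most four times its operator norm. Both are $\tO(1/d)$. Therefore, on $\mathcal U$,
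\[
\|H\|_\op=\tO(1/d),\qquad\big\|H+b(3\theta^2+2G^2-5I_d/d)\big\|=\tO(1/d).
\]
Using \eqref{eq:core} and \eqref{eq:mixed}, we obtain
\begin{equation}\label{eq:H}
\|H\|^2=\frac{13b^2}d+O(d^{-5/4}),\qquad
\tr T_0^2H=-\frac{b(3s^2+2\lambda^2)}d+O\big(\|\xi\|^2d^{-5/4}\big).
\end{equation}

We replace $\Gamma$ by $\Gamma+i\chi H$, and hence $G$ and $T_0$ by
\[
\tilde G=\frac{\Gamma+i\chi H}{\sqrt{\tr(\Gamma+i\chi H)^2}},\qquad T=s\theta+\lambda\tilde G .
\]
The denominator is $\|\Gamma\|+\tO(1/d)$, so
\[
\|\tilde G-G-i\chi H\|=\tO(1/d),\qquad\|\tilde G-G\|_\op=\tO(1/d),\qquad\tr T^2=\|\xi\|^2 .
\]
For $\|\xi\|\le d^{2/3}$ we have $\|T-T_0\|_\op=o(1)$, and the same holds with $t\chi$ in place of $\chi$, for $0\le t\le1$. So the integrand is holomorphic near the region swept out by the deformation. The deformation has compact support in $\mathcal U$, and Stokes' theorem shows that it does not change the integral.

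By \eqref{eq:H}, the modulus of the Gaussian density is multiplied by
\begin{equation}\label{eq:gauss}
\exp\big(\tfrac12(k-1)\chi^2\|H\|^2\big)=\exp\big(\tfrac{13}4\chi^2b^2d+o(d)\big).
\end{equation}
The derivative $H'(A)=-2bP_W(\Gamma A+A\Gamma)$ is self-adjoint on $W$. Diagonalizing $\Gamma$ bounds its squared Hilbert--Schmidt norm by $4b^2(d+2)\|\Gamma\|^2$. The term $H\otimes\nabla\chi$ has rank one and bounded norm, and $(I+i\chi H')^{-1}$ is a contraction. The Jacobian therefore has modulus at most
\begin{equation}\label{eq:jac}
C\,|\det(I+i\chi H')|\le\exp\big(2\chi^2b^2d+o(d)\big).
\end{equation}

\smallskip
\noindent\emph{Step 3: the determinant on the contour.} Between $T_0$ and $T$, the resolvent satisfies $\|R\|_\op\le2$ and $\|R-I_d\|\le C\min(\|\xi\|,\sqrt d)$. The derivative of $\log\varphi$ in a traceless direction $A$ is $i\tr((R-I_d)A)/\sqrt2$. Thus
\[
|\log\varphi(T)-\log\varphi(T_0)|\le C\min(\|\xi\|,\sqrt d)\,\|\xi\|/\sqrt d .
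\]
Together with \eqref{eq:tail}, this shows that the range $\omega<\|\xi\|\le d^{2/3}$ contributes at most $e^{-c\omega^2}$ to $\|M\|$.

For $\|\xi\|\le\omega$, Taylor expansion gives
\[
\log\varphi(T)=-\tfrac12\|\xi\|^2-\tfrac{i\sqrt2}3\tr T^3+\tfrac12\tr T^4+\tO(d^{-3/2}).
\]
Here $\tr T^3=\tr T_0^3+3i\chi\lambda\tr T_0^2H+\tO(d^{-3/2})$ and $\tr T^4=2\|\xi\|^4/d+\tO(d^{-5/4})$. Consequently $\varphi(T)=e^{-\|\xi\|^2/2}(1+\kappa(\xi))$, with $\kappa=\tO(1/d)$ and
\begin{equation}\label{eq:kappa}
\operatorname{Re}\kappa(\xi)=\frac{\|\xi\|^4-\sqrt2\,\chi b\,\lambda(3s^2+2\lambda^2)}{d}+\tO(d^{-5/4}).
\end{equation}

Let $T'$ correspond to a second point $\xi'$ with $\|\xi'\|\le\omega$, and put $Q=R_T\overline{R_{T'}}$. Expanding the resolvents gives
\[
\tr Q=d-2\big(\|\xi\|^2+\|\xi'\|^2-\xi\cdot\xi'\big)+\tO(d^{-1/2}),\qquad\tr Q^2=d+\tO(1).
\]
On complex symmetric matrices, $U_TU_{T'}^*$ is the map $A\mapsto QAQ^{\mathsf T}$, whose trace is $\frac12((\tr Q)^2+\tr Q^2)$. By \eqref{eq:N}, passing from $U_T$ to $N_T$ involves only changes of bounded rank and norm $\tO(1)$. Hence
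\begin{equation}\label{eq:NN}
\tr N_TN_{T'}^*=k-2d\big(\|\xi\|^2+\|\xi'\|^2-\xi\cdot\xi'\big)+\tO(\sqrt d).
\end{equation}

The measure $\pi^{-1}e^{-u\lambda-\|\xi\|^2/2}d\xi$ on $\{\lambda\ge0,\ \|\xi\|\le\omega\}$ has mass at most one. Its moments converge, uniformly in $u\le d^{-1/2}$, to those of an independent normal $s$ and half-normal $\lambda$:
\[
\E\|\xi\|^2=2,\qquad\E\|\xi\|^4=8,\qquad\|\E\xi\|^2=\frac2\pi=\frac92b^2,\qquad\sqrt2\,\E\lambda(3s^2+2\lambda^2)=21b .
\]
Integrating \eqref{eq:kappa} and \eqref{eq:NN} in both variables yields
\[
\|M\|^2\le k+\frac{2k}d\,(8-21\chi b^2)-2d\Big(4-\frac92b^2\Big)+o(d)=k+(9-21\chi)b^2d+o(d).
\]
By the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:detM}
|\det M|\le(\|M\|^2/k)^{k/2}\le\exp\Big(\frac{9-21\chi}2\,b^2d+o(d)\Big).
\end{equation}

Multiply \eqref{eq:gauss}, \eqref{eq:jac}, and \eqref{eq:detM}. Where $\chi=1$, the coefficient of $b^2d$ in the exponent is $\frac{13}4+2-6=-\frac34$. Where $\chi<1$, the product is at most $e^{Cd}$, and this set has probability at most $e^{-cd\omega^2}$ by Lemma~\ref{lem:typical}(1).
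\end{proof}

\subsection{Proof of Theorems~\ref{thm:theta} and~\ref{thm:main}}

We need one more estimate for the uniform measure.

\begin{lemma}\label{lem:laplace}
For each fixed $t\in[0,2]$,
\[
\int_{\theta\text{ typical}}e^{tDb\tr\theta^3}\,d\theta\le\exp\big(\tfrac34t^2b^2d+o(d)\big).
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be Gaussian in $\Sy$ with covariance $I/D$. Let $\chi$ be a smooth cutoff equal to one within $2\omega/\sqrt d$ of $\mathcal K(\Sy)$, vanishing beyond distance $3\omega/\sqrt d$, and with $\|\nabla\chi\|\le\sqrt d$. Put $\zeta(t)=\E[\chi(\Gamma)e^{tDb\tr\Gamma^3}]$. The norm of $\Gamma$ is independent of its direction and lies within $d^{-1/2}$ of one with high probability. Hence the integral in the lemma is at most $e^{o(d)}\zeta(t)$.

The field $v=P_\Sy\Gamma^2$ has zero divergence, since its divergence is a conjugation-invariant linear functional on $\Sy$. Also $\langle\Gamma,v\rangle=\tr\Gamma^3$, and $\|v\|^2=(1+o(1))/d$ on the support of $\chi$. Gaussian integration by parts gives
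\[
\zeta'(t)=b\,\E\Big[\big(3tDb\,\chi\|v\|^2+\langle\nabla\chi,v\rangle\big)e^{tDb\tr\Gamma^3}\Big]
\le\big(\tfrac32tb^2+o(1)\big)d\,\zeta(t)+e^{Cd\omega-cd\omega^2}.
\]
Since $\zeta(0)\le1$, Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
For $\|\theta\|_\op<a_0$, estimates \eqref{eq:depth}, \eqref{eq:q}, \eqref{eq:coarse}, and \eqref{eq:det} give
\[
(2q(\theta))^{-D}|J(\theta,W)|\le\exp\big(Cd+CD(|\tr\theta^3|+\tr\theta^4)\big).
\]
Apply Proposition~\ref{prop:fourier}, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:typical}. For a sufficiently small constant $a>0$,
\[
\PP\big(\Theta\text{ is not typical},\ \|\Theta\|_\op<a\big)\le e^{-d^2}+e^{Cd-cd\omega^2}.
\]
By Corollary~\ref{cor:nospike}, $\Theta$ is typical with high probability.

For typical $\theta$, \eqref{eq:q} gives $(2q(\theta))^{-D}=\exp(Db\tr\theta^3+o(d))$. Propositions~\ref{prop:fourier} and~\ref{prop:sharp} and Lemma~\ref{lem:laplace} now show that, for fixed $\eta\in[-1,1]$,
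\[
\E\big[e^{\eta Db\tr\Theta^3};\ \Theta\text{ typical}\big]\le\exp\Big(\tfrac34b^2d\big((1+\eta)^2-1\big)+o(d)\Big).
\]
Markov's inequality with both signs gives, for $0<\eta\le1$,
\[
\PP\Big(\big|Db\tr\Theta^3-\tfrac32b^2d\big|>\eta b^2d,\ \Theta\text{ typical}\Big)\le\exp\big(-\tfrac14\eta^2b^2d+o(d)\big).
\]
Hence $d\tr\Theta^3\to3b=2/\sqrt\pi$. By \eqref{eq:q}, $d(1-2q(\Theta))\to3b^2=4/(3\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\Theta$, the variable $\tau-1$ is a sum of $D$ independent geometric variables with parameter $q=q(\Theta)$. By Theorem~\ref{thm:theta}, with high probability its conditional mean and variance are
\[
\frac Dq=d^2+\Big(1+\frac4{3\pi}\Big)d+o(d),\qquad\frac{D(1-q)}{q^2}=(1+o(1))d^2 .
\]
The Berry--Esseen theorem, uniformly for $q\in[\frac14,\frac34]$, completes the proof.
\end{proof}

\section{Application to Nearly Equal-Norm Frames}

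As in the Paulsen problem, a frame of $n$ vectors in $\R^d$ is \emph{$\varepsilon$-nearly equal-norm} if all its squared norms lie in $[(1-\varepsilon)d/n,(1+\varepsilon)d/n]$. For $\varepsilon\in(0,1)$, let $s>0$ be the unique solution of
\begin{equation}\label{eq:s}
s=\varepsilon^2\,\E(|Z|-s)_+,\qquad\text{and set}\qquad\alpha_\varepsilon=\frac1{2\,\PP(|Z|\le s)} .
\end{equation}
The function $\alpha_\varepsilon$ is continuous. As $\varepsilon\to0$ we have $s\sim\varepsilon^2\sqrt{2/\pi}$, and so $\alpha_\varepsilon\sim\pi/(4\varepsilon^2)$.

\begin{theorem}[Threshold for Nearly Equal-Norm Scalings]\label{thm:eps}
Fix $\varepsilon\in(0,1)$. Let $x_1,\dots,x_n$ be independent uniform unit vectors in $\R^d$, where $d\to\infty$ and $n/d^2\to\alpha\in(0,\infty)$. The probability that some rescaling $(c_ix_i)_{i=1}^n$ is Parseval and $\varepsilon$-nearly equal-norm tends to one if $\alpha>\alpha_\varepsilon$, and to zero if $\alpha<\alpha_\varepsilon$.
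\end{theorem}

\begin{proof}
With high probability, $\|g_i\|^2/d=1+o(1)$ uniformly in $i$. Since $\alpha_\varepsilon$ is continuous, it suffices to prove the same threshold for solvability of
\begin{equation}\label{eq:system}
w\in\mathcal I^n,\qquad\sum_iw_i=n,\qquad\sum_iw_iX_i=0,
\end{equation}
where $\mathcal I=[1-\varepsilon,1+\varepsilon]$. By separation, \eqref{eq:system} has no solution exactly when $\sum_i\ell_\mu(\langle\theta,X_i\rangle)<0$ for some $\theta\in\Sy$ and $\mu\in\R$, where
\[
\ell_\mu(y)=\max_{w\in\mathcal I}\big(wy+\mu(w-1)\big)=y+\varepsilon|y+\mu| .
\]
Put $\delta=\PP(|Z|\le s)$ and $t=\varepsilon/s$. Let $\bar Z$ be $Z$ clipped to $[-s,s]$, and let $w^*=1+t\bar Z$. Gaussian integration by parts and \eqref{eq:s} give
\[
\E w^*=1,\qquad\E w^*Z=t\delta,\qquad\E(w^*)^2=t^2\delta .
\]

Suppose first that $\alpha>\alpha_\varepsilon$, that is, $\delta>1/(2\alpha)$. Let $\|B\|^2+\sigma^2=1$. In the definition of $F$, take $w=w^*$ and then $w=1+\varepsilon\operatorname{sgn}(Y(B)+\mu)$. Using $\E|Y(B)+\mu|\ge\E\,Y(B)_+$ and \eqref{eq:depth}, we get
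\[
F(B,\sigma)\ge\max\Big\{\sigma t\sqrt\delta\Big(\sqrt\delta-\frac1{\sqrt{2\alpha}}\Big),\ \varepsilon\sqrt{\frac{1-\sigma^2}{60}}-\frac{2\sigma}{\sqrt{2\alpha}}\Big\}.
\]
This is bounded below by a positive constant, uniformly in $B$, $\sigma$, and $\mu$. A separating pair must have $\theta\ne0$, so we may normalize $\|\theta\|=1$. By \eqref{eq:L2}, $\mu$ then lies in a fixed bounded interval. Proposition~\ref{prop:first}, applied to a fine finite grid of values of $\mu$, excludes all such pairs with high probability.

Now suppose $\delta<1/(2\alpha)$, and take $\mu=1/t$. Apply Theorem~\ref{thm:gordon} to the unit ball of $\Sy$ and the cube $\mathcal I^n$. Choosing $A=-h/\|h\|$ gives
\[
L'\le\max_{w\in\mathcal I^n}\Big[\sum_i\big(w_iZ_i+(w_i-1)/t\big)-\|w\|\|h\|\Big].
\]
Let $w_i^*=1+t\bar Z_i$. With high probability, uniformly in $w\in\mathcal I^n$,
\[
\|w\|\|h\|\ge\|w\|\sqrt{n\delta}+cn\ge\frac1t\sum_iw_iw_i^*+cn-o(n).
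\]
Therefore
\[
L'\le\sum_i\big(Z_i-\bar Z_i+\varepsilon|Z_i-\bar Z_i|-1/t\big)-cn+o(n).
\]
The summands have mean zero by \eqref{eq:s}. It follows that, with high probability,
\[
\min_{A\in\Sy,\ \|A\|\le1}\ \sum_i\ell_\mu(\langle A,\Xi_i\rangle)\le-cn/2 .
\]

The minimizer of least norm has a rotation-invariant law in $\Sy$. Its operator norm thus tends to zero in probability, by Lemma~\ref{lem:typical}(1). Clip the argument of $\ell_\mu$ and pass to a net, as in the proof of Proposition~\ref{prop:first}. Lemma~\ref{lem:lindeberg} with $B=0$, followed by \eqref{eq:L2}, then gives with high probability a matrix $A\in\Sy$ with $\sum_i\ell_\mu(\langle A,X_i\rangle)<0$. So \eqref{eq:system} has no solution.
\end{proof}

\begin{remark}
Theorem~\ref{thm:eps} determines only the leading order of its threshold. We have not determined the critical window under the norm constraint, or a rate of convergence in Theorem~\ref{thm:main}.
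\end{remark}

\end{document}
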